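# Short Proofs for Totally Asynchronous Quadratic Programming: Convergence, Rates, and Regularization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large quadratic programs can be divided among agents that compute and communicate with no bound on their delays. Ubl and Hale showed that, under block diagonal dominance, such agents can choose their own stepsizes and regularizations and still obtain convergence, a geometric rate, and a prescribed relative cost error. We give short, self-contained proofs of these guarantees with the same constants. For convergence, we link each computed value to the least accurate of its inputs. This gives a finitely branching forest in which errors decay geometrically with depth, and both convergence and the rate follow. For the error bound, one change of variables reduces the claim to a scalar inequality. The same reduction extends the bound from unconstrained problems to constraint sets that contain the origin.

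## I. Introduction

Quadratic programs (QPs) in control and data analysis are often solved by networks whose communications are slow or unreliable. A totally asynchronous algorithm is designed for this setting and requires only that outdated information eventually go out of use. Ubl and Hale [1] analyzed such an algorithm, in which each agent takes projected gradient steps on one block of variables. They proved that it converges with independently chosen stepsizes [1, Theorem 2] and that it does so geometrically in the number of communication cycles [1, Theorem 3]. They also gave a local rule for regularizing that guarantees a global relative error bound [1, Theorem 7].

The study of asynchronous iterations goes back to [2], [3]. The standard method of proof constructs nested product sets and shows that the whole network eventually enters each one and stays there [4]–[6]. This method is invoked in [1] and remains in use, e.g., in [7]. A second line of work uses scalar inequalities with delays [8] or divides time into intervals over which an error bound contracts [9]. These arguments control the error of the entire network as a function of time.

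In this paper, we follow individual values instead. The parent of a computed value is its least accurate input, so its error is at most $q<1$ times that of its parent. Total asynchrony implies that each value has finitely many children. Only finitely many values can therefore lie within a given number of generations of the initial ones, which proves convergence. The argument needs no invariant sets, no preliminary proof of boundedness, and no division of time into epochs. It replaces both the general convergence theorem cited in [1] and the verification of that theorem's hypotheses.

The saving is largest for the error bound. Its proof in [1] combines the block Gershgorin theorem [10] with a long chain of eigenvalue manipulations and the law of inertia. We diagonalize the cost and the regularizer together and compute the error exactly. A local rule for set-constrained problems is described as difficult in [1, Section VIII], and we show that the unconstrained rule already works whenever the origin is feasible.

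Several of our ingredients are classical. Lemma 1 is a quadratic-form version of the block Gershgorin bound [10], and Lemma 2 is the contraction estimate of [1], of a type treated in [5]. Both are proved here. Depth is an analogue, for single values, of the rounds counted in [3], [6], and the finiteness of each generation is familiar from König's lemma. The diagonalization is the usual filter-factor description of Tikhonov regularization [11]. We do not know an earlier source for the least-accurate-input argument or for the constrained error bound, although the former is elementary enough that it may be folklore.

Section II states the problems, and Section III recalls the algorithm. Sections IV and V establish convergence and its rate. Sections VI and VII bound the regularization error without and with constraints, and Section VIII concludes.

## II. Background and Problem Statement

This section fixes notation and assumptions and then lists the guarantees to be proved.

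### A. Quadratic Programs in Blocks

Agent $i\in[N]:=\{1,\dots,N\}$ is responsible for the block $x^{[i]}\in\mathbb R^{n_i}$ of $x\in\mathbb R^n$. Together, the agents minimize
$$f(x)=\tfrac12x^TQx+r^Tx\quad\text{over}\quad X=X_1\times\dots\times X_N .$$

**Assumption 1.** Each $X_i$ is non-empty, closed, and convex. △

This covers both the compact and the unconstrained cases of [1]. We write $\|\cdot\|$ for the Euclidean and spectral norms and set $\|x\|_{2,p}=\max_i\|x^{[i]}\|$. Let $Q^{[i]}$ be the $i$th block row of $Q$, with sub-blocks $Q^{[i]}_j\in\mathbb R^{n_i\times n_j}$. From its own row, agent $i$ can compute
$$m_i=\lambda_{\min}\big(Q^{[i]}_i\big),\quad M_i=\lambda_{\max}\big(Q^{[i]}_i\big),\quad s_i=\sum_{j\ne i}\big\|Q^{[i]}_j\big\|,\quad \delta_i=m_i-s_i .$$

**Assumption 2.** $Q$ is symmetric, and $\delta_i>0$ for every $i$. △

This is strict block diagonal dominance in the form used in the proofs of [1]. The definition there has the smallest singular value of $Q^{[i]}_i$ in place of $m_i$, and $Q\succ0$ is asserted to follow. The two forms agree when $Q\succ0$, but positivity has to be assumed. For example, with $f(x)=(x-x^2)/2$ on $[-1,1]$, projected gradient steps never leave $x=1$, although the minimizer is $-1$.

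**Lemma 1.** Under Assumption 2, $x^TQx\ge\sum_i\delta_i\|x^{[i]}\|^2$ for all $x\in\mathbb R^n$.

*Proof:* See Appendix A. ∎

Thus $Q\succ0$, and $f$ has a unique minimizer $\hat x$ over $X$.

Besides the spectral theorem, we use two textbook facts about a non-empty closed convex set $C$ [5, Section 3.3]. First, the projection $\Pi_C$ is non-expansive. Second, if $u$ minimizes a differentiable convex function $g$ over $C$, then
$$\nabla g(u)^T(z-u)\ge0\ \text{ for all } z\in C,\qquad u=\Pi_C[u-\gamma\nabla g(u)]\ \text{ for all }\gamma>0. \tag{1}$$

### B. Problem Statements

**Problem 1.** Show that the algorithm of [1] converges to $\hat x$, and bound its rate, when agent $i$ chooses its stepsize from $Q^{[i]}$ alone. ⋄

To regularize, agent $i$ picks $\alpha_i\ge0$. Put $A=\operatorname{diag}(\alpha_1I_{n_1},\dots,\alpha_NI_{n_N})$, and let $\hat x_A$ minimize $f_A(x)=f(x)+\frac12x^TAx$ over $X$.

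**Problem 2.** Given $\epsilon\in[0,1]$, show that agent $i$ can choose $\alpha_i$ from $Q^{[i]}$ and $\epsilon$ alone so that $|f(\hat x_A)-f(\hat x)|\le\epsilon|f(\hat x)|$. ⋄

## III. Block-Based Update Law

Agent $i$ keeps a local copy $x_i(k)\in\mathbb R^n$ of the decision vector. The initial copies are arbitrary and need not agree. The agent updates at the times in a set $K^i$, using a stepsize $\gamma_i>0$ and the map
$$\theta_i(y)=\Pi_{X_i}\big[y^{[i]}-\gamma_i\big(Q^{[i]}y+r^{[i]}\big)\big].$$

**Algorithm 1** ([1]). For all $i$ and all $j\neq i$,
$$x_i^{[i]}(k+1)=\begin{cases}\theta_i(x_i(k)),&k\in K^i,\\ x_i^{[i]}(k),&k\notin K^i,\end{cases}\qquad\quad x_i^{[j]}(k)=x_j^{[j]}\big(\tau_i^j(k)\big),$$
where $\tau_i^j(k)\le k$ is the time stamp of the last message that $i$ has received from $j$. Until the first such message arrives, $x_i^{[j]}$ keeps its initial value and $\tau_i^j(k)=0$. ⋄

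We also set $\tau_i^i(k)=k$. Total asynchrony is the following condition.

**Assumption 3.** Each $K^i$ is infinite, and for all $i,j$ we have $\tau_i^j(k)\to\infty$ as $k\to\infty$ in $K^i$. △

We call delivery *ordered* if every $\tau_i^j$ is non-decreasing, so that an old message never overwrites a newer one. We assume this only where stated.

## IV. Convergence of the Asynchronous Algorithm

We first bound the effect of one update and then chain these bounds together.

### A. One Update

As in [1], define
$$q_i=\big\|I-\gamma_iQ^{[i]}_i\big\|+\gamma_is_i,\qquad q=\max_iq_i,\qquad D_o=\max_i\|x_i(0)-\hat x\|_{2,p}.$$
A symmetric matrix $S$ has norm $\max\{\lambda_{\max}(S),-\lambda_{\min}(S)\}$, so
$$q_i=\max\{\,1-\gamma_i\delta_i,\ \gamma_i(M_i+s_i)-1\,\}. \tag{2}$$
Hence $q<1$ exactly when the stepsizes lie in the range given in [1]:
$$0<\gamma_i<\frac{2}{M_i+s_i}=\frac{2}{\sum_{j=1}^N\|Q^{[i]}_j\|}\quad\text{for all } i. \tag{3}$$

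**Lemma 2.** Under Assumptions 1 and 2, $\|\theta_i(y)-\hat x^{[i]}\|\le q\,\|y-\hat x\|_{2,p}$ for all $i$ and all $y\in\mathbb R^n$.

*Proof:* See Appendix B. ∎

### B. Convergence via Least Accurate Inputs

A *value* is either one of the $N^2$ initial blocks $x_i^{[j]}(0)$ or the output of an update. Values are distinguished by their origin: each update creates a new one, while storage and transmission do not. The *error* of a value is its distance from the corresponding block of $\hat x$. An agent holds $N$ values at any time, and these are the inputs of its update.

**Definition 1.** The *parent* of an update's output is an input of that update with the largest error, with ties broken arbitrarily. Initial values have *depth* $0$, and every other value has depth one greater than its parent. ▲

Depth is well defined because a parent is created before its child. By Lemma 2, a child's error is at most $q$ times its parent's. Therefore
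$$\text{a value of depth } d \text{ has error at most } q^dD_o. \tag{4}$$

**Theorem 1** ([1, Theorem 2]). Let Assumptions 1–3 and (3) hold. Then for all $i,j$, we have $x_i^{[j]}(k)\to\hat x^{[j]}$ along any sequence of times on which $\tau_i^j(k)\to\infty$. In particular,
$$\big(x_1^{[1]}(k),\dots,x_N^{[N]}(k)\big)\to\hat x\quad\text{as }k\to\infty.$$
Each local copy $x_i(k)$ also converges to $\hat x$ along $K^i$, and along all times if delivery is ordered.

*Proof:* See Appendix C. ∎

The qualification on local copies is unavoidable, since Assumption 3 by itself allows an initial value to be redelivered infinitely often between updates.

## V. Convergence Rate and Parameter Selection

The rate is measured in the communication cycles of [1].

**Definition 2.** Let $t_0=0$. Let $t_{c+1}$ be the first time by which every agent has made an update at time $t_c$ or later, and the output of such an update has reached all agents. The number of *cycles* completed by time $k$ is $c(k)=\max\{c:t_c\le k\}$. ▲

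**Theorem 2** ([1, Theorem 3]). Let Assumptions 1–3 and (3) hold, and let delivery be ordered. Then $\|x_i(k)-\hat x\|_{2,p}\le q^{c(k)}D_o$ for all $i$ and $k$.

*Proof:* See Appendix D. ∎

Ordered delivery is implicit in the proof in [1] and is explicit in the later work [7]. It is needed because a late message carrying an initial value could otherwise restore the error $D_o$ after any number of cycles. For unordered delivery, the same proof applies if a cycle is counted as complete only when no value from before that cycle will be held again.

Theorems 1 and 2 solve Problem 1. The parameter rules of [1, Theorems 4–6] can now be read from (2). Its first term decreases in $\gamma_i$ and its second increases, so $q_i$ is smallest where they meet, at $\gamma_i=2/(M_i+m_i)$.

Regularizing adds $\alpha_i$ to $m_i$ and $M_i$ and leaves $s_i$ unchanged. Assumption 2 therefore persists, and both theorems apply with $Q+A$ and $\hat x_A$ in place of $Q$ and $\hat x$. The best stepsize and the resulting factor become
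$$\gamma_i=\frac{2}{M_i+m_i+2\alpha_i},\qquad q_i=\frac{M_i-m_i+2s_i}{M_i+m_i+2\alpha_i}.$$
A target $q\le q^*\in(0,1)$ is then met when every $\alpha_i\geq 0$ satisfies $2\alpha_i\ge(M_i-m_i+2s_i)/q^*-M_i-m_i$.

## VI. Relative Error Bound: Unconstrained Case

We turn to Problem 2. The rule of [1] is $\alpha_i\le\frac{\sqrt\epsilon}{1-\sqrt\epsilon}\delta_i$. We write it in a form that includes $\epsilon=1$ and $\alpha_i=0$:
$$\alpha_i\ge0\quad\text{and}\quad(1-\sqrt\epsilon)\,\alpha_i\le\sqrt\epsilon\,\delta_i\quad\text{for all }i. \tag{5}$$

**Theorem 3** ([1, Theorem 7]). Let Assumption 2 hold, let $X=\mathbb R^n$, and let $\epsilon\in[0,1]$. If (5) holds, then
$$0\le f(\hat x_A)-f(\hat x)\le\epsilon\,|f(\hat x)|. \tag{6}$$

*Proof:* See Appendix E. ∎

## VII. Relative Error Bound: Set-Constrained Case

Under constraints, the minimizers no longer have a closed form, but the optimality condition (1) can take its place. The next result goes beyond [1] and is not needed for Theorems 1–3.

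**Theorem 4.** Let Assumptions 1 and 2 hold, let $0\in X$, and let $\epsilon\in[0,1]$. Then (5) implies (6).

*Proof:* See Appendix F. ∎

The constant is sharp, and the condition $0\in X$ cannot be dropped. To see this, take two scalar blocks with $Q=I$, $r=(-1,0)^T$, and $X=[0,1]\times[b,1]$, where $0\le b<1$. For $0<\epsilon<1$, set $\alpha_1=\alpha_2=\sqrt\epsilon/(1-\sqrt\epsilon)$. Then $\hat x=(1,b)^T$ and $\hat x_A=(1-\sqrt\epsilon,b)^T$, and the relative error is $\epsilon/(1-b^2)$. It equals $\epsilon$ at $b=0$ and is unbounded as $b\to1$.

## VIII. Conclusions

The convergence and rate theorems of [1] follow from tracing each value back through its least accurate inputs. The relative error theorem follows from one simultaneous diagonalization, and its local selection rule remains valid whenever the origin is feasible. It remains to identify a suitable error measure and local rule for constraint sets that exclude the origin.

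## Appendix A

*Proof of Lemma 1:* Put $\xi_i=\|x^{[i]}\|$. Since $\xi_i\xi_j\le\frac12(\xi_i^2+\xi_j^2)$ and $\|Q^{[i]}_j\|=\|Q^{[j]}_i\|$,
$$x^TQx\ \ge\ \sum_im_i\xi_i^2-\sum_i\sum_{j\ne i}\big\|Q^{[i]}_j\big\|\,\xi_i\xi_j\ \ge\ \sum_i(m_i-s_i)\,\xi_i^2. \qquad ∎$$

## Appendix B

*Proof of Lemma 2:* The block $\hat x^{[i]}$ minimizes $f$ over $X_i$ when the other blocks are fixed at those of $\hat x$, so (1) gives $\theta_i(\hat x)=\hat x^{[i]}$. With $e=y-\hat x$, non-expansiveness and the triangle inequality give
$$\|\theta_i(y)-\theta_i(\hat x)\|\le\Big\|\big(I-\gamma_iQ^{[i]}_i\big)e^{[i]}-\gamma_i\sum_{j\ne i}Q^{[i]}_je^{[j]}\Big\|\le q_i\|e\|_{2,p}. \qquad ∎$$

## Appendix C

*Proof of Theorem 1:* Let $v$ be a value of block $j$. Since $K^j$ is infinite, agent $j$ makes an update at some time $T_v$ after $v$ is created. Its states after time $T_v$ are all newer than $v$, so
$$\text{agent } i \text{ can hold } v \text{ at time } k \text{ only if } \tau_i^j(k)\le T_v. \tag{7}$$
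By Assumption 3, $v$ is then an input to only finitely many updates, and so it has finitely many children. There are $N^2$ values of depth $0$. By induction, there are finitely many values of each depth.

Fix $d$, and apply (7) to the finitely many values of block $j$ with depth less than $d$. Once $\tau_i^j(k)$ exceeds all of their times $T_v$, the value $x_i^{[j]}(k)$ has depth at least $d$. By (4), its error is at most $q^dD_o$. Since $q<1$ and $d$ is arbitrary, the first claim follows.

The remaining claims are special cases. Indeed, $\tau_i^i(k)=k$, and $\tau_i^j$ tends to infinity along $K^i$, hence along all times if it is non-decreasing. ∎

## Appendix D

*Proof of Theorem 2:* We show that every value held at a time $k\ge t_c$ has depth at least $c$. This is trivial for $c=0$. Because delivery is ordered, a value held at a time $k\ge t_{c+1}$ is the output of an update made at some time $t\ge t_c$. Its parent was held at time $t$ and so has depth at least $c$ by induction. The value itself therefore has depth at least $c+1$. Now apply (4). ∎

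## Appendix E

*Proof of Theorem 3:* Lemma 1 and (5) give $A\succeq0$ and $(1-\sqrt\epsilon)A\preceq\sqrt\epsilon\,Q$. An invertible linear change of variables preserves these inequalities between quadratic forms, as well as the costs $f(\hat x)$ and $f(\hat x_A)$. Substitute $x=Q^{-1/2}Uz$, where $U$ is an orthogonal matrix that diagonalizes $Q^{-1/2}AQ^{-1/2}$. We may then assume that
$$Q=I,\qquad A=\operatorname{diag}(a_1,\dots,a_n),\qquad 0\le a_l\le\sqrt\epsilon\,(1+a_l). \tag{8}$$
Now $f(x)=\frac12\|x+r\|^2-\frac12\|r\|^2$, so $\hat x=-r$, while $\hat x_A$ has entries $-r_l/(1+a_l)$. Therefore
$$f(\hat x_A)-f(\hat x)=\frac12\sum_l\Big(\frac{a_l}{1+a_l}\Big)^2r_l^2\ \le\ \frac\epsilon2\|r\|^2=\epsilon\,|f(\hat x)|. \qquad ∎$$

## Appendix F

*Proof of Theorem 4:* Change variables as in Appendix E, so that (8) holds. The feasible set remains closed and convex and still contains $0$. Write $u=\hat x_A$, $w=\hat x$, and $\rho=1-\epsilon$. The point $\rho w$ is feasible, so (1) applied to $f_A$ gives
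$$r^T(u-\rho w)\le u^T(I+A)(\rho w-u).$$
Using this and then $(1+a_l)u_lw_l-\frac12w_l^2\le\frac12(1+a_l)^2u_l^2$, we obtain
$$\begin{aligned}
f(u)-\rho f(w)&\le\sum_l\Big[\tfrac12u_l^2-(1+a_l)u_l^2+\rho\big((1+a_l)u_lw_l-\tfrac12w_l^2\big)\Big]\\
&\le\frac12\sum_l\big[a_l^2-\epsilon(1+a_l)^2\big]u_l^2\ \le\ 0 .
\end{aligned}$$
Since $w$ minimizes $f$ over the feasible set, $f(w)\le f(u)$ and $f(w)\le f(0)=0$. Hence $0\le f(u)-f(w)\le-\epsilon f(w)=\epsilon|f(w)|$. ∎
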